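# Trust-Region Multilevel Algorithms with One Radius per Block for Equality Constrained Optimization: Global Convergence and Blockwise Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexandrov and Dennis proved finite termination for trust-region methods that process equality constraints block by block. We present a class in which the objective and every constraint block have their own radius and are evaluated at their own rate. We assume a Jacobian of uniformly full rank and an objective that is bounded below and has a bounded gradient. Uniform continuity of the first derivatives is then enough for termination.

Suppose that block $k$ supplies $p_k$ derivatives, the last one Hölder continuous with exponent $\alpha_k$ and constant $L_k$, and let $\beta_k=p_k-1+\alpha_k$. For a fixed number of blocks, a point with Lagrangian gradient at most $\epsilon$ and infeasibility at most $\epsilon_c$ is found with
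$$O\big(1+\epsilon^{-1}(L_k/\epsilon)^{1/\beta_k}+\epsilon^{-1}(L_k/\epsilon_c)^{1/(\beta_k+1)}\big)$$
evaluations of block $k$. This holds for all blocks in the same run and does not involve the smoothness of any other block. The algorithm is given none of the problem constants.

For exponents $\beta_k\ge1$, we prove matching lower bounds for deterministic algorithms whose counts do not depend on the dimension. The last term is shown to be necessary when another constraint block has a sufficiently large Hölder constant. For the same exponents and algorithms, and small $\epsilon=\epsilon_c$, a second variant minimizes the total cost of unequally priced blocks up to a squared logarithmic factor. Only evaluations are counted, not the work done on the models.

**Key words.** Equality constrained optimization, multilevel algorithms, trust region, global convergence, evaluation complexity, lower bounds

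**AMS subject classifications.** 65K05, 90C30, 90C60

## 1. Introduction

Our aim is to determine how often each part of a block-structured optimization problem has to be evaluated. We study

$$\textbf{Problem EQC:}\qquad \text{minimize } f(x)\quad\text{subject to } C_k(x)=0,\quad k=1,\dots,M,$$

where $x\in\mathbb R^n$ and each $C_k$ is vector valued. No separability is assumed. We treat $f$ as block $0$, and write $C$ for the whole constraint system and $J$ for its Jacobian. A point is *$(\epsilon,\epsilon_c)$-stationary* if, for some $\lambda$,
$$\|\nabla f(x)+J(x)^T\lambda\|\le\epsilon,\qquad \sum_{k=1}^M\|C_k(x)\|\le\epsilon_c. \tag{1.1}$$

In multidisciplinary design the blocks come from different simulation codes, which differ in price, in nonlinearity and in the derivatives they provide. Alexandrov and Dennis [1] introduced the MAESTRO class to let such blocks be processed autonomously. Their main result [1, Theorem 4.11] is termination for every positive tolerance on twice continuously differentiable problems. It gives no bound on the work. Their analysis keeps all radii equal, and their algorithm evaluates all blocks at every iteration. Updating the radii individually is listed there as a matter for further study.

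Worst-case bounds have since been proved for single-level methods. With Lipschitz first derivatives, Curtis, O'Neill and Robinson [10] obtain $O(\max\{\epsilon^{-2},\epsilon_c^{-1}\})$ iterations. With Lipschitz Hessians, Dimou and O'Neill [11] obtain $O(\max\{\epsilon^{-3/2},\epsilon_c^{-1}\})$, together with second-order guarantees. Birgin et al. [3] use models of higher order. These methods evaluate all constraints together, so the least smooth block sets the count for every block.

Separate counts are known in other settings. Cartis, Gould and Toint [7] count objective evaluations when the constraints cost nothing, and [18] proves a lower bound on the objective evaluations of first-order methods. Lan [16] and Kamzolov, Gasnikov and Dvurechensky [15] separate the counts for the terms of a convex sum. Chen et al. [8] skip gradient updates for slowly varying terms of an unconstrained sum. We know of no earlier result that gives every block of a nonconvex constrained problem its own optimal count in a single run.

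Under the boundedness and rank assumptions of §3.3, the class proposed here has the following properties.

- Each block adjusts its own radius by testing its own model. The model may be a Taylor polynomial of any order or another surrogate. Termination requires only uniformly continuous first derivatives (Theorem 4.5).
- The bound for a block does not involve the smoothness of the others (Corollary 4.6). Take $M$ fixed and $\epsilon_c=\epsilon$. A block that supplies a Lipschitz Hessian is evaluated $O(\epsilon^{-3/2})$ times and an affine block $O(1)$ times, even if another block needs $\epsilon^{-2}$ evaluations or more. When all blocks are equally smooth, the orders in $\epsilon$ and $\epsilon_c$ are no worse than those of [10, 11].
- Suppose block $k$ has price $w_k$ and an $L_k$-Lipschitz first derivative, which covers the smoothness assumed in [1]. With $\epsilon_c=\epsilon$, the leading term of the total cost has order $(\sum_k\sqrt{w_kL_k})^2\epsilon^{-2}$ (Corollary 5.2). This can be smaller by a factor of order $M$ than the cost of any deterministic method that evaluates all blocks together.
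- For blocks with at least Lipschitz first derivatives, and among deterministic algorithms with dimension-free counts, the blockwise bounds are optimal for fixed $M$ and the cost bound is optimal up to a squared logarithm. Theorem 6.4 gives the precise statements.

These results concern a new class, not Algorithm 3.3 of [1]. Our steps can be computed with the orthogonal substeps of [1], which go back to Brent [4], but they are accepted in a different way. We also borrow one radius per element function from Conn et al. [9], recursive trust regions from Gratton, Sartenaer and Toint [14], and general first-order consistent models from Alexandrov et al. [2]. Adaptation to an unknown Hölder exponent for a single function is studied in [6]. The lower bounds use the chain function of Carmon et al. [5] and the resisting oracles of Woodworth and Srebro [17] and Emmenegger, Kyng and Zehmakan [12].

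Section 2 describes the models, and Section 3 defines the class. Sections 4 and 5 analyze its two variants. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2. Block models and their accuracy

Write $F_0=f$ and $F_k=C_k$, and let $\Omega\subseteq\mathbb R^n$ be convex. An *evaluation* of block $k$ at $y$ returns $F_k(y)$, $F_k'(y)$, and a continuously differentiable model $m_k$ on $\mathbb R^n$ with $m_k(y)=F_k(y)$.

A *modulus* for block $k$ is a nondecreasing function $\omega_k:[0,\infty)\to[0,\infty]$, with $\omega_k(r)\to0$ as $r\to0$, such that the model returned at any $y\in\Omega$ satisfies
$$\|F_k'(x)-m_k'(x)\|\le\omega_k(\|x-y\|),\qquad x\in\Omega. \tag{2.1}$$
Integration along the segment from $y$ to $x$ gives
$$\|F_k(x)-m_k(x)\|\le\delta\,\omega_k(\delta)\quad\text{if }\|x-y\|\le\delta. \tag{2.2}$$
If $F_k'$ is uniformly continuous, the linear model has a modulus.

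For $\beta>0$, put $p=\lceil\beta\rceil$ and $\alpha=\beta-p+1\in(0,1]$. We say that a block $F$ has *smoothness $(\beta,L)$* if
$$\|D^pF(x)-D^pF(y)\|\le L\|x-y\|^\alpha\quad\text{on }\Omega.$$
Thus $\beta=1$ means a Lipschitz first derivative and $\beta=2$ a Lipschitz second derivative.

**Lemma 2.1.** *If a block has smoothness $(\beta,L)$, its Taylor model of degree $p$ has modulus $\omega(r)=Lr^\beta$.*

*Proof.* For $p=1$ this is the definition. For $p\ge2$ and $d=x-y$, the error in the derivative is
$$\int_0^1\frac{(1-t)^{p-2}}{(p-2)!}\big(D^pF(y+td)-D^pF(y)\big)[d]^{p-1}\,dt,$$
whose norm is at most $L\|d\|^{\alpha+p-1}$. ∎

## 3. A class of multilevel algorithms with individual radii

We give an overview, fix the notation and assumptions, and describe the steps and the tests. The algorithm is stated at the end of the section.

### 3.1. Overview of the class

Every radius has the form $\delta_k=2^{-l}\delta_{\max}$, and the blocks with a common radius form a level. The level of radius $\delta$ builds models of its own blocks and keeps them fixed while the level of radius $\delta/2$ takes two steps. At the lowest level all blocks have been replaced by models, so a step can be computed without evaluations.

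When control returns to a level, its blocks compare their models with the true functions. If a comparison fails, that level's step is discarded and the failing block moves down one level. The blocks therefore sort themselves into levels during the run.

### 3.2. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces. For a vector partitioned like $C$, put $|c|_1=\sum_k\|c_k\|$ and $|c|_\infty=\max_k\|c_k\|$. The merit function is
$$\mathcal P(x;\rho)=f(x)+\rho|C(x)|_1 .$$
For a set $\mathcal F$ of blocks, $\mathcal P^{\mathcal F}$ is the merit function with the blocks in $\mathcal F$ replaced by their current models. When all blocks are replaced we write $\mathcal M$.

The matrix $A(y)$ is the Jacobian of $(m_1,\dots,m_M)$, with row blocks $A_k(y)$. The number of evaluations of block $k$ is $N_k$. The tolerances $\epsilon,\epsilon_c$ lie in $(0,1]$.

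### 3.3. Assumptions

The following hold throughout Sections 4 and 5, with moduli and constants that do not depend on the tolerances.

1. The convex set $\Omega$ contains every point at which a block is evaluated, and all blocks are continuously differentiable on an open set containing $\Omega$.
2. Each block has a modulus $\omega_k$ on $\Omega$.
3. On $\Omega$, $\mathcal P(x;1)\ge\mathcal P_{\rm low}$ and $\|\nabla f(x)\|\le G$.
4. There is $\sigma>0$ such that $\|J(x)^T\lambda\|\ge\sigma|\lambda|_\infty$ for all $x\in\Omega$ and all $\lambda$.

The first part of Assumption 3 holds if $f$ is bounded below. Assumption 4 holds if $J$ has full row rank with singular values at least $\sigma$.

The rank assumption in [1] is listed block by block, but the proof of [1, Theorem 3.4] also inverts the Gram matrices of the reduced Jacobians. Some joint condition is needed, as the blocks $C_1=x_1$ and $C_2=x_1-1$ show.

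Two constants appear in the bounds:
$$\Delta=\mathcal P(x_0;2)-\mathcal P_{\rm low},\qquad \rho_*=\max\{2,\;2(G+2)/\sigma\}.$$

### 3.4. The trial steps

#### 3.4.1. The general step requirements

A *certificate* at $y$ is a vector $\lambda$ of one of two types:

- **(a)** $|\lambda|_\infty\le\rho$, $\ \|\nabla m_0(y)+A(y)^T\lambda\|\le\epsilon/2$, and $\sum_{k\ge1}\|m_k(y)\|\le\epsilon_c/2$;
- **(b)** $|\lambda|_\infty=\rho$ and $\|A(y)^T\lambda\|\le\|\nabla m_0(y)\|+1$.

Type (a) says that the model problem is approximately solved. Type (b) suggests that $\rho$ is too small.

A step $s$ from $x$ is *admissible* for the radius $\delta$ if $\|s\|\le\delta$ and either $x+s$ comes with a certificate or
$$\mathcal M(x)-\mathcal M(x+s)\ge\epsilon\delta/4. \tag{3.1}$$
Any finite method that produces admissible steps from the models defines a member of the class.

#### 3.4.2. Steps computed by multilevel sweeps

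Start from $y=x$ and repeat the following until (3.1) holds for $s=y-x$ or a certificate is found. Put $g=\nabla m_0(y)$, $A=A(y)$, and $c_k=m_k(y)$ for $k\ge1$.

1. If $A$ lacks full row rank, a scaled null vector of $A^T$ is a certificate of type (b).
2. Otherwise, if $|c|_1>\epsilon_c/2$, perform a sweep. For $k=1,\dots,M$, let $s_k$ be the shortest solution of
$$A_js_k=0\quad(j<k),\qquad c_k+A_k(s_1+\dots+s_k)=0 .$$
The sum $\hat s=\sum_k s_k$ lies in the row space of $A$, so $\hat s=-A^T\mu$ with $AA^T\mu=c$. If $\rho|c|_1<(\|g\|+1)\|\hat s\|$, return $\rho\mu/|\mu|_\infty$ as a certificate of type (b). If not, put $d=\hat s/\|\hat s\|$.
3. In the remaining case, let $\lambda$ minimize $\|g+A^T\lambda\|$. If $|\lambda|_\infty>\rho$, return $\rho\lambda/|\lambda|_\infty$ as a certificate of type (b). Otherwise, if $\|g+A^T\lambda\|\le\epsilon/2$, return $\lambda$ as a certificate of type (a). If neither applies, put $d=-(g+A^T\lambda)/\|g+A^T\lambda\|$.
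4. Replace $y$ by $y+hd$, where $h$ is the first of $\delta/4,\delta/8,\dots$ with $\mathcal M(y)-\mathcal M(y+hd)\ge\epsilon h/3$.

**Proposition 3.1.** *This procedure ends after finitely many operations with an admissible step.*

*Proof.* In item 2 we have $\|\hat s\|^2=\mu^Tc\le|\mu|_\infty|c|_1$. The returned vector $\lambda$ therefore satisfies $\|A^T\lambda\|\le\rho|c|_1/\|\hat s\|<\|g\|+1$. In item 3, $\|A^T\lambda\|\le\|g\|$, and scaling $\lambda$ down preserves this. So the certificates are valid.

While (3.1) fails, item 4 shows that the path traveled is shorter than $3\delta/4$. Hence all points considered lie in the closed ball of radius $\delta$ about $x$. The derivatives of the models are uniformly continuous on that ball. So there is $h_0>0$ such that, for $h\le h_0$, linearizing the models at $y$ changes $\mathcal M(y+hd)$ by at most $\epsilon h/6$.

In item 2 the linearized merit function falls at a rate of at least $\rho|c|_1/\|\hat s\|-\|g\|\ge1$ for $h\le\|\hat s\|$. Moreover $\|\hat s\|$ is bounded away from zero on the ball, because $\epsilon_c/2<|A\hat s|_1$ and $A$ is bounded. In item 3 we have $Ad=0$, and the rate exceeds $\epsilon/2$.

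The accepted values of $h$ are therefore bounded away from zero, and the number of repetitions is finite. ∎

### 3.5. Testing the blocks

The permitted model error is divided into shares $\theta_k>0$ with $\sum_{k=0}^M\theta_k=1$. Block $k$ *passes* at $x^+$ if
$$\|F_k'(x^+)-m_k'(x^+)\|\le\frac{\theta_k\epsilon}{8\rho},\qquad \|F_k(x^+)-m_k(x^+)\|\le\frac{\theta_k\epsilon\delta_k}{8\rho}, \tag{3.2}$$
and, when $k\ge1$, also
$$\|F_k(x^+)-m_k(x^+)\|\le\theta_k\epsilon_c/2. \tag{3.3}$$
We consider two rules for the shares.

**Variant I.** The shares are fixed, for instance $\theta_k=1/(M+1)$.

**Variant II.** An evaluation of block $k$ has a known price $w_k>0$, and the shares follow the current radii:
$$\theta_k=\frac{w_k/\delta_k}{U},\qquad U=\sum_{j=0}^M\frac{w_j}{\delta_j}.$$

Radii never increase. In both variants, therefore, the share of a block cannot increase while its own radius stays fixed.

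### 3.6. The statement of the algorithm

**Algorithm 3.1.** LEVEL$(x,\delta)$

1. Let $\mathcal K=\{k:\delta_k=\delta\}$. Evaluate each block of $\mathcal K$ at $x$ and install its model.
2. If no block has a radius below $\delta$, compute an admissible step $s$ and put $x^+=x+s$. Otherwise put $x^+=$ LEVEL$(x,\delta/2)$, and if this point has no certificate, replace it by LEVEL$(x^+,\delta/2)$.
3. Evaluate each block of $\mathcal K$ at $x^+$ and test the model installed in item 1, using the current shares.
4. If all pass, return $x^+$ together with its certificate, if it has one. Otherwise halve $\delta_k$ for every failing block and go to item 1 with the same $x$.

One execution of items 1–4 is called a *trial*. The set $\mathcal K$ may be empty. The calls in item 2 change neither the radii nor the models of blocks with $\delta_k\ge\delta$.

**Algorithm 3.2.** The class for problem EQC

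Given $x_0$, $\epsilon$, $\epsilon_c$ and $\delta_{\max}>0$, set $x=x_0$, $\rho=2$, and $\delta_k=\delta_{\max}$ for all $k$. Repeat the following.

1. Compute $x^+=$ LEVEL$(x,\delta_{\max})$.
2. If $x^+$ has no certificate, set $x=x^+$.
3. If it has a certificate of type (b), double $\rho$ and keep $x$.
4. If it has a certificate of type (a), terminate and return $x^+$.

## 4. Global convergence analysis for Variant I

We first show that the model decrease survives the passage through the levels, however many there are. We then bound the penalty parameter, the radii and the number of trials. Lemmas 4.1–4.4 hold for both variants and do not presuppose termination.

### 4.1. The decrease across levels

Write $\theta(\mathcal F)=\sum_{k\in\mathcal F}\theta_k$.

**Lemma 4.1.** *Every point $x^+$ computed in a trial of* LEVEL$(x,\delta)$ *satisfies $\|x^+-x\|\le\delta$. Let $\mathcal F=\{k:\delta_k>\delta\}$. If the call returns $x^+$ without a certificate, then*
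$$\mathcal P^{\mathcal F}(x;\rho)-\mathcal P^{\mathcal F}(x^+;\rho)\ge\big(1+\theta(\mathcal F)\big)\frac{\epsilon\delta}{8},$$
*where the shares are those in force at the return.*

*Proof.* We use induction on the depth of the recursion below the call. The distance bound is immediate.

Consider the last trial, with its set $\mathcal K$. We claim that
$$\mathcal P^{\mathcal F\cup\mathcal K}(x;\rho)-\mathcal P^{\mathcal F\cup\mathcal K}(x^+;\rho)\ge\big(1+\theta(\mathcal F)+\theta(\mathcal K)\big)\frac{\epsilon\delta}{8}. \tag{4.1}$$
If no block has a smaller radius, $\mathcal F\cup\mathcal K$ contains all blocks and (4.1) is (3.1). Otherwise, add the inequalities for the two calls of radius $\delta/2$. The shares of the blocks in $\mathcal F\cup\mathcal K$ have not increased since those calls returned, so (4.1) follows.

Now replace the models of the blocks in $\mathcal K$ by the true functions. The value at $x$ does not change. By (3.2) and $\rho\ge1$, the value at $x^+$ changes by at most $\theta(\mathcal K)\epsilon\delta/8$. ∎

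### 4.2. Behavior of the penalty parameter

**Lemma 4.2.** *A point returned by Algorithm 3.2 is $(\epsilon,\epsilon_c)$-stationary, and $\rho\le\rho_*$ throughout the run. The number $I$ of iterations that Algorithm 3.2 begins satisfies*
$$I\le\frac{8\rho_*\Delta}{\epsilon\delta_{\max}}+\log_2\rho_* .$$

*Proof.* When a certificate $\lambda$ is issued at $x^+$, each block belongs to the set $\mathcal K$ of exactly one active trial. If the certificate reaches Algorithm 3.2, every model used to issue it has passed at $x^+$. No radius changed during these tests, so the shares used in them sum to one.

For type (a), (3.2) and (3.3) now give
$$\|\nabla f(x^+)+J(x^+)^T\lambda\|\le\epsilon/2+\epsilon/8,\qquad |C(x^+)|_1\le\epsilon_c .$$
For type (b), (3.2) and Assumptions 3 and 4 give
$$\sigma\rho\le\|J(x^+)^T\lambda\|\le G+1+\epsilon/8\le G+2 .$$
Hence $\rho\le\rho_*$, and $\rho$ is doubled at most $\log_2\rho_*-1$ times.

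Consider the quantity
$$\frac{\mathcal P(x;\rho)-\mathcal P_{\rm low}}{\rho-1}=\frac{\mathcal P(x;1)-\mathcal P_{\rm low}}{\rho-1}+|C(x)|_1 .$$
It is nonnegative, starts at $\Delta$, and does not increase when $\rho$ is doubled. By Lemma 4.1 with $\mathcal F=\emptyset$, every iteration without a certificate lowers it by at least $\epsilon\delta_{\max}/(8\rho_*)$. Adding the doublings and the last iteration gives the bound on $I$. ∎

### 4.3. Lower bounds on the radii

Define
$$\varphi_0(r)=\frac{8\rho_*}{\epsilon}\,\omega_0(r),\qquad \varphi_k(r)=\max\Big\{\frac{8\rho_*}{\epsilon},\frac{2r}{\epsilon_c}\Big\}\,\omega_k(r)\quad(k\ge1).$$
These functions are nondecreasing and tend to zero with $r$.

**Lemma 4.3.** *Block $k$ passes every test at which $\varphi_k(\delta_k)\le\theta_k$.*

*Proof.* By Lemma 4.1, the test point lies within $\delta_k$ of the point where the model was built. Apply (2.1), (2.2) and $\rho\le\rho_*$. ∎

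### 4.4. The number of trials

Put
$$\Gamma=\frac{8\rho_*\Delta}{\epsilon}+\delta_{\max}\,(2M+2+\log_2\rho_*).$$

**Lemma 4.4.** *At any moment of the run, at most $\Gamma/\delta$ trials of radius $\delta$ have begun. Moreover $N_k\le4\Gamma/\delta_k$, where $\delta_k$ is the current radius of block $k$.*

*Proof.* Let $t_l$ be the number of trials of radius $2^{-l}\delta_{\max}$. A trial either opens a call or follows a failure at its level. Each block fails at most once at each level, and each trial makes at most two calls. Therefore
$$t_0\le I+M+1,\qquad t_l\le2t_{l-1}+M+1 .$$
By induction and Lemma 4.2,
$$t_l+M+1\le2^l(I+2M+2)\le2^l\Gamma/\delta_{\max}.$$
Block $k$ has been evaluated only in trials of radius at least $\delta_k$, and at most twice in each. Summing the geometric series gives the second claim. ∎

### 4.5. Global convergence

**Theorem 4.5.** *Under Assumptions 1–4, every member of Variant I terminates at an $(\epsilon,\epsilon_c)$-stationary point, with a multiplier satisfying $|\lambda|_\infty\le\rho_*$. For every block $k$ and every $r_k\in(0,\delta_{\max}]$ with $\varphi_k(r_k)\le\theta_k$,*
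$$N_k\le 8\Gamma/r_k .$$

*Proof.* Such numbers $r_k$ exist. By Lemma 4.3, $\delta_k$ is halved only when it exceeds $r_k$, so $\delta_k>r_k/2$ at all times. Only finitely many levels are therefore used, and by Lemma 4.4 only finitely many trials begin. Each step computation is finite, so the algorithm terminates. Lemmas 4.2 and 4.4 give the remaining claims. ∎

No modulus other than $\omega_k$ enters the bound for block $k$. Taking $\epsilon=\epsilon_c=\epsilon_{tol}/2$ gives the termination inequality of [1, Theorem 4.11], with an orthonormal null-space basis and all terms evaluated at one point.

**Corollary 4.6.** *Choose $\theta_k=1/(M+1)$ and $\delta_{\max}=1/((M+1)\epsilon)$, and put $K=8\rho_*\Delta+2+\log_2\rho_*$. Every block that has smoothness $(\beta_k,L_k)$ and uses its Taylor model satisfies*
$$N_k\le8K\max\left\{M+1,\ \frac1\epsilon\Big(\frac{8\rho_*(M+1)L_k}{\epsilon}\Big)^{1/\beta_k},\ \frac1\epsilon\Big(\frac{2(M+1)L_k}{\epsilon_c}\Big)^{1/(\beta_k+1)}\right\}. \tag{4.2}$$
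*The last term is absent for $k=0$.*

*Proof.* Here $\Gamma\le K/\epsilon$. Use Lemma 2.1 and the largest $r_k$ that Theorem 4.5 allows. ∎

If $\delta_{\max}$ is held fixed instead, the same argument gives, for fixed $M$, the same orders with an additional $O(1/\epsilon)$.

For $\beta_k=1$ the order of (4.2) is $\max\{\epsilon^{-2},\epsilon^{-1}\epsilon_c^{-1/2}\}$, and for $\beta_k=2$ it is $\max\{\epsilon^{-3/2},\epsilon^{-1}\epsilon_c^{-1/3}\}$. In each case the second term is a weighted geometric mean of the two terms in the bound of [10] or [11], respectively.

## 5. Global convergence for Variant II

Equal shares are wasteful when a few blocks account for most of the cost. Variant II comes within a constant factor of the best bound available from fixed shares, up to a constant rescaling of the tolerances, and it does so without knowing the moduli.

**Theorem 5.1.** *Under Assumptions 1–4, every member of Variant II terminates at an $(\epsilon,\epsilon_c)$-stationary point. For all $r_0,\dots,r_M\in(0,\delta_{\max}]$ with $\sum_k\varphi_k(r_k)\le1/4$,*
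$$\sum_{k=0}^Mw_kN_k\le16\,\Gamma\sum_{k=0}^M\frac{w_k}{r_k}.$$

*Proof.* Such numbers $r_k$ exist. Consider any moment of the run. If $\delta_k>r_k/2$, then $w_k/\delta_k<2w_k/r_k$.

Otherwise block $k$ failed earlier at the radius $2\delta_k\le r_k$, when $U$ had some value $U'\le U$. By Lemma 4.3,
$$\varphi_k(r_k)\ge\varphi_k(2\delta_k)>\frac{w_k}{2\delta_kU'},$$
so $w_k/\delta_k<2U\varphi_k(r_k)$.

Summing over $k$ gives $U\le2\sum_kw_k/r_k+U/2$, that is, $U\le4\sum_kw_k/r_k$. In particular the radii are bounded away from zero, and termination follows as in Theorem 4.5. Finally, Lemma 4.4 gives $\sum_kw_kN_k\le4\Gamma U$. ∎

For blocks of smoothness $(\beta_k,L_k)$ with $\beta_k\ge1$ and $L_k>0$, define $\bar w=\sum_kw_k$ and
$$W(\eta)=\inf\Big\{\sum_k\frac{w_k}{r_k}\ :\ 0<r_k\le1,\ \sum_kL_kr_k^{\beta_k}\le\eta\Big\}.$$
Dividing all $r_k$ by $t$ shows that
$$W(\eta)\le t\,W(t\eta)\qquad(t\ge1). \tag{5.1}$$

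**Corollary 5.2.** *Suppose all blocks are of this kind and use Taylor models. Let $\epsilon_c=\epsilon$, and take $\delta_{\max}$ and $K$ as in Corollary 4.6. Then Variant II satisfies*
$$\sum_kw_kN_k\le512K\rho_*\frac{W(\epsilon)}{\epsilon}+16K(M+1)\bar w .$$
*If all $\beta_k=1$, then $W(\epsilon)\le\big(\sum_k\sqrt{w_kL_k}\big)^2/\epsilon+\bar w$.*

*Proof.* For $r\le1$ we have $\varphi_k(r)=8\rho_*L_kr^{\beta_k}/\epsilon$. Given $(r_k)$ feasible for $W(\epsilon)$, apply Theorem 5.1 to the numbers $\min\{\delta_{\max},r_k/(32\rho_*)\}$.

For the last claim, put $Z=\sum_j\sqrt{w_jL_j}$ and take $r_k=\min\{1,\epsilon\sqrt{w_k/L_k}/Z\}$. ∎

For example, take unit prices, all $\beta_k=1$, $L_0=1$, and $L_k=M^{-2}$ for $k\ge1$. For $\epsilon\le1/M$ the cost is $O(\epsilon^{-2})$, uniformly in $M$. By Theorem 6.4(1) below, a deterministic method that evaluates all blocks together has worst-case cost $\Omega(M\epsilon^{-2})$.

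## 6. Lower bounds

Fix exponents $\beta_k\in[1,\bar\beta]$ and constants $L_k>0$, with $L_0\le1$. Let $\mathscr P$ be the set of problems, of any dimension and any block sizes, that satisfy the following conditions:

- block $k$ has smoothness $(\beta_k,L_k)$ on $\mathbb R^n$;
- Assumptions 3 and 4 hold on $\mathbb R^n$ with $G=2$ and $\sigma=1/2$;
- $x_0=0$ and $\Delta\le1$.

In this section an evaluation reveals all derivatives of one block at one point. A deterministic algorithm is *dimension-free* if it returns an $(\epsilon,\epsilon_c)$-stationary point for every problem in $\mathscr P$ within $N$ evaluations, for some finite $N$. The number $N$ may depend on the tolerances and on the parameters of $\mathscr P$. Both of our variants, with Taylor models and the steps of §3.4.2, are dimension-free.

Below, $\kappa\ge1$ is a sufficiently large constant and $\epsilon_0\le1/200$ is a sufficiently small one. They depend only on $\bar\beta$, as do the constants hidden in $O(\cdot)$. We assume $\epsilon,\epsilon_c\le\epsilon_0$.

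### 6.1. Two families of problems

Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$\Phi(t)=\int_{-\infty}^t\big(1-S(|v|/2)\big)\,dv .$$
Then $0\le\Phi\le8$, $\Phi'\ge0$, and $\Phi'=1$ on $[-2,2]$.

Given $r>0$, let $T=\lfloor1/(100\epsilon r)\rfloor$, and suppose $T\ge1$. For orthonormal $u_1,\dots,u_T\in\mathbb R^D$ and $\xi\in\mathbb R^D$, write $a_j=u_j^T\xi$, and set $a_0=2r$. In both families, the terms with summation index $j$ form *link $j$*.

**First family.** Following [5], let
$$\chi(a,b)=S(-a)\Phi(-b)-S(a)\Phi(b).$$
Both partial derivatives of $\chi$ are nonpositive, and $|\chi|\le8$. Also $\chi=0$ for $|a|\le1$, and $\partial_b\chi=-1$ for $|a|\ge2$, $|b|\le2$.

A *carrier* is a set $\mathcal S$ of blocks with $\sum_{k\in\mathcal S}L_kr^{\beta_k}\ge4\kappa\epsilon$. Give each link $j$ a carrier $\mathcal S_j$. Let $b_{jk}$ be proportional to $L_kr^{\beta_k}$ for $k\in\mathcal S_j$ and zero otherwise, with $\sum_kb_{jk}=4\epsilon$. Then $b_{jk}\le L_kr^{\beta_k}/\kappa$. Define
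$$\psi_k(\xi)=r\sum_{j=1}^Tb_{jk}\,\chi(a_{j-1}/r,a_j/r),\qquad k=0,\dots,M .$$
Let $e\in\mathbb R^M$ be the vector of ones and $B=I-(1-M^{-1/2})ee^T/M$. The problem, in the variables $(\xi,z)\in\mathbb R^D\times\mathbb R^M$, is
$$f=\psi_0(\xi)-e^TBz,\qquad C_k=\psi_k(\xi)+(Bz)_k .$$

**Lemma 6.1.** *This problem belongs to $\mathscr P$, and no point with $a_T=0$ is $(\epsilon,\epsilon_c)$-stationary.*

*Proof.* Put $b_k=\max_jb_{jk}$. Each link involves at most two coordinates $a_j$, and each coordinate occurs in at most two links. For $q\ge2$, the Cauchy–Schwarz inequality applied to two of the $q$ arguments gives $\|D^q\psi_k\|=O(b_kr^{1-q})$.

Let $p=\lceil\beta_k\rceil$ and $\alpha=\beta_k-p+1$. If $p\ge2$, then over a distance $d$ the derivative $D^p\psi_k$ changes by
$$O\big(b_kr^{1-p}\min\{1,d/r\}\big)=O\big(b_kr^{-\beta_k}d^{\alpha}\big).$$
If $p=1$, then $\beta_k=\alpha=1$, and the last bound follows from the case $q=2$. So block $k$ has the required smoothness when $\kappa$ is large.

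Next, $\|Be\|=1$ and $\|\nabla\psi_0\|^2=O(b_0^2T)$. If $r\le1$, then $b_0\le\min\{4\epsilon,r/\kappa\}$, so $b_0^2T\le1/\kappa$. If $r>1$, then $b_0^2T\le\epsilon$. In both cases $\|\nabla f\|\le2$.

Write $\lambda=\bar\lambda e+\lambda^\perp$ with $e^T\lambda^\perp=0$. Then
$$\|J^T\lambda\|^2\ge\|B\lambda\|^2=\bar\lambda^2+\|\lambda^\perp\|^2\ge|\lambda|_\infty^2/2, \tag{6.1}$$
which gives Assumption 4. Moreover $\mathcal P(\cdot\,;1)\ge\sum_{k=0}^M\psi_k\ge-32\epsilon rT$ and $\mathcal P(0;2)\le64\epsilon r$. Hence $\Delta\le96\epsilon rT\le1$.

Finally, suppose (1.1) holds at a point with $a_T=0$. The $z$-component of the Lagrangian gradient is $B(\lambda-e)$, so the last inequality in (6.1) gives $\lambda_k\ge1/2$ for all $k$. Put $\lambda_0=1$, and let $j$ be the first index with $|a_j|<2r$. By the sign properties of $\chi$, the component of the Lagrangian gradient along $u_j$ is at most $-\sum_k\lambda_kb_{jk}\le-2\epsilon$. This contradicts (1.1). ∎

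**Second family.** Here the next direction is hidden in the value of a constraint. Let $k$ and $k'$ be distinct constraint blocks. Put $r=(\kappa\epsilon_c/L_k)^{1/(\beta_k+1)}$, and suppose that $\epsilon_c\le\epsilon r$.

The variables are $\xi,z\in\mathbb R^D$ and $\zeta\in\mathbb R$. Each remaining constraint block equals one further scalar variable of its own. With $a_j'=u_j^Tz$ and $0<\nu\le r$, define
$$Q(a)=\int_0^aS(|t|/\nu)\big(1-S(t/(2r))\big)\,dt,$$
$$H=-4\epsilon\sum_{j=1}^T\Big[Q(a_j)+\nu\,S(a_j'/\epsilon_c)\,\Phi(a_j/\nu)\Big].$$
The problem is
$$f=-\zeta,\qquad C_{k'}=\zeta+H,\qquad C_k=z-3\epsilon_c\sum_{j=1}^TS(a_{j-1}/r)\,u_j .$$
Since $\|\nabla_zH\|=O(\epsilon\nu\sqrt T/\epsilon_c)$, we can fix $\nu$, independently of $D$, so that $\|\nabla_zH\|\le1$. In this family the only carrier is $\{k\}$.

**Lemma 6.2.** *If $L_{k'}$ exceeds a threshold that depends only on the exponents, $L_k$, $\epsilon$ and $\epsilon_c$, this problem belongs to $\mathscr P$. No point with $a_T=0$ is $(\epsilon,\epsilon_c)$-stationary.*

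*Proof.* Orthonormality gives $\|D^qC_k\|=O(\epsilon_cr^{-q})$ for $q\ge2$. As in Lemma 6.1, the Hölder constant of $C_k$ is then $O(\epsilon_cr^{-\beta_k-1})$, which is at most $L_k$ for large $\kappa$. Each derivative of $H$ of order at least two is bounded independently of $D$ and of the $u_j$. This determines the threshold for $L_{k'}$.

The $\zeta$- and $z$-components of $J^T\lambda$ are $\lambda_{k'}$ and $\lambda_k+\lambda_{k'}\nabla_zH$. The remaining multipliers are themselves components of $J^T\lambda$. So Assumption 4 holds with $\sigma=1/2$.

Since $Q\le4r$, we have $\mathcal P(\cdot\,;1)\ge H\ge-48\epsilon rT$. Also $\mathcal P(0;2)=6\epsilon_c$. Hence $\Delta\le1$.

Now suppose (1.1) holds at a point with $a_T=0$. The $\zeta$-component gives $\lambda_{k'}\ge1/2$. Since $H$ is nonincreasing in each $a_l'$, the $z$-component gives $u_l^T\lambda_k\ge-\epsilon$ for all $l$.

Let $j$ be the first index with $a_j<2r$. Then $S(a_{j-1}/r)=1$, and $\|C_k\|\le\epsilon_c$ forces $a_j'\ge2\epsilon_c$. Consequently
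$$\frac{\partial H}{\partial a_j}=-4\epsilon\big[Q'(a_j)+\Phi'(a_j/\nu)\big]\le-4\epsilon,$$
because $\Phi'(a_j/\nu)=1$ if $|a_j|\le2\nu$, and $Q'(a_j)=1$ otherwise. With $u_{T+1}=0$, the $\xi$-component of the Lagrangian gradient along $u_j$ is
$$\lambda_{k'}\frac{\partial H}{\partial a_j}-\frac{3\epsilon_c}{r}S'(a_j/r)\,u_{j+1}^T\lambda_k\le-2\epsilon+O(\epsilon^2)<-\epsilon .$$
This contradicts (1.1). ∎

### 6.2. The resisting oracle

The *recorded vectors* of a point are $\xi$ in the first family, and $\xi$ and $z$ in the second. The definitions give both families the following property.

**(L)** If $u_j,\dots,u_T$ are orthogonal to the recorded vectors of a point, then near that point the links after $j$ vanish in all blocks, and link $j$ vanishes in all blocks outside its carrier.

Fix a nonempty collection $\mathscr C$ of carriers. A *cut* is a set of blocks that meets every member of $\mathscr C$.

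**Lemma 6.3.** *Fix one of the two families, contained in $\mathscr P$. For every deterministic dimension-free algorithm, the family contains a problem on which the algorithm goes through $T$ successive stages and evaluates all blocks of some cut in each stage.*

*Proof.* Let $N$ bound the number of evaluations, and take $D=2N+T+2$. At the start of stage $j$, links $1,\dots,j-1$ have been fixed. Let $\mathcal I$ be the set of blocks evaluated so far in this stage. Initially $\mathcal I=\emptyset$, which is not a cut.

Suppose the algorithm asks for block $i$. If $\mathcal I\cup\{i\}$ is not a cut, answer using links $1,\dots,j-1$ only.

Otherwise, give link $j$ a carrier from $\mathscr C$ that is disjoint from $\mathcal I$. Choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the recorded vectors of all requests so far, including the present one. Answer using links $1,\dots,j$, and end the stage.

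By (L), once all $T$ stages have ended, every answer given agrees with the problem that has been built.

Suppose instead that during some stage $j\le T$ the algorithm returns a point or requests evaluation number $N+1$. Give link $j$ a carrier disjoint from $\mathcal I$, and give the later links any carriers. Choose orthonormal $u_j,\dots,u_T$ orthogonal to the earlier $u_l$, to the recorded vectors of all answered requests, and to those of the returned point, if there is one.

By (L), all answers agree with this member of $\mathscr P$. On it the algorithm either exceeds $N$ evaluations or returns a point with $a_T=0$. The first is excluded by the choice of $N$, and the second by Lemmas 6.1 and 6.2. ∎

### 6.3. Optimality of the counts

Put $w_{\min}=\min_kw_k$ and $\ell=1+\lceil\log_2(\bar w/w_{\min})\rceil$. For equal prices, $\ell=O(\log(M+1))$.

**Theorem 6.4.** *Let $\beta_k\in[1,\bar\beta]$, $L_k>0$, $L_0\le1$, and $\epsilon,\epsilon_c\le\epsilon_0$. There is $c>0$, depending only on $\bar\beta$, such that for every deterministic dimension-free algorithm each of the following holds on some problem in $\mathscr P$.*

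1. *For any given block $k$,*
$$N_k\ge c\,\epsilon^{-1}(L_k/\epsilon)^{1/\beta_k}-1 .$$
2. *For any given constraint block $k$, provided another constraint block $k'$ has $L_{k'}$ above a threshold that depends on the exponents, $L_k$, $\epsilon$ and $\epsilon_c$,*
$$N_k\ge c\,\epsilon^{-1}(L_k/\epsilon_c)^{1/(\beta_k+1)}-1 .$$
3. *If all blocks have the same smoothness $(\beta,L)$, then*
$$\frac1{M+1}\sum_kN_k\ge c\,\epsilon^{-1}\big((M+1)L/\epsilon\big)^{1/\beta}-1 .$$
4. *If $W(\epsilon)\ge\ell^2\bar w/c$, which is true for all sufficiently small $\epsilon$, then*
$$\sum_kw_kN_k\ge \frac{c\,W(\epsilon)}{\ell^2\epsilon}.$$

*Proof.* In parts 1–3 we use $T\ge1/(100\epsilon r)-1$. If $T=0$, the claims are trivial for small $c$.

*Part 1.* Apply Lemma 6.3 to the first family with $r=(4\kappa\epsilon/L_k)^{1/\beta_k}$ and $\mathscr C=\{\{k\}\}$. It gives $N_k\ge T$.

*Part 2.* Let $r_*=(\epsilon_c/L_k)^{1/(\beta_k+1)}$. If $\epsilon_c>\epsilon r_*$, then $L_kr_*^{\beta_k}>\epsilon$, and part 1 implies the claim. Otherwise the radius $r\ge r_*$ of the second family satisfies $\epsilon_c\le\epsilon r$, and Lemmas 6.2 and 6.3 give $N_k\ge T$.

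*Part 3.* Use the first family with $r=\big(8\kappa\epsilon/((M+1)L)\big)^{1/\beta}$. Let $\mathscr C$ consist of all sets of at least $(M+1)/2$ blocks. Every cut has more than $(M+1)/2$ elements, so $\sum_kN_k\ge T(M+1)/2$.

*Part 4.* Put $\gamma=4\kappa\epsilon$ and $R=W(\epsilon)/(12\kappa\ell^2)$. For $c\le1/(24\kappa)$, the hypothesis gives $R\ge2\bar w$. Write $w(\mathcal I)=\sum_{k\in\mathcal I}w_k$. We claim that for some $r\in(0,1]$,
$$\sum_{k\notin\mathcal I}L_kr^{\beta_k}<\gamma\quad\text{implies}\quad w(\mathcal I)\ge Rr. \tag{6.2}$$

Suppose not. The numbers $\tau_j=2^jw_{\min}/R$, $j=0,\dots,\ell-1$, are at most $2\bar w/R\le1$. For each $j$ there is then a set $\mathcal I_j$ with
$$\sum_{k\notin\mathcal I_j}L_k\tau_j^{\beta_k}<\gamma,\qquad w(\mathcal I_j)<R\tau_j .$$
In particular $\mathcal I_0=\emptyset$. Let $j(k)$ be the largest $j$ with $k\notin\mathcal I_j$, and put $r_k=\tau_{j(k)}$. Then $\sum_kL_kr_k^{\beta_k}\le\ell\gamma$.

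For $j<\ell-1$, the blocks with $j(k)=j$ lie in $\mathcal I_{j+1}$, so they contribute less than $2R$ to $\sum_kw_k/r_k$. The blocks with $j(k)=\ell-1$ contribute at most $\bar w/\tau_{\ell-1}\le R$. Hence $W(\ell\gamma)\le2\ell R$. By (5.1),
$$W(\epsilon)\le4\kappa\ell\,W(\ell\gamma)\le8\kappa\ell^2R<W(\epsilon),$$
a contradiction. This proves the claim.

Take $r$ as in (6.2), and let $\mathscr C$ consist of all carriers of the first family. It is nonempty, by (6.2) with $\mathcal I=\emptyset$. The complement of a cut is not a carrier, so every cut costs at least $Rr$. Since $r\le1$ and $\epsilon\le1/200$, we have $T\ge1/(200\epsilon r)$. Lemma 6.3 now gives a total cost of at least $R/(200\epsilon)$. ∎

Parts 1 and 2 show that, for fixed $M\ge2$, neither tolerance-dependent term of (4.2) can be reduced in a bound that ignores the smoothness of the other blocks. Part 3 shows that the factor $(M+1)^{1/\beta_k}$ is also needed. Part 4 shows that Corollary 5.2 is optimal on $\mathscr P$ within a factor $O(\ell^2)$ for all sufficiently small $\epsilon$.

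For a constraint block with an integer exponent $\beta_k=p$, part 1 extends to randomized algorithms. Consider the functions $\psi$, in all dimensions, with an $L$-Lipschitz $p$th derivative and $\psi(0)-\inf\psi\le1$. By [5, Theorem 2], a randomized algorithm needs at least $c_pL^{1/p}\epsilon^{-(p+1)/p}$ evaluations in the worst case to reach $\|\nabla\psi\|\le\epsilon$ with probability $1/2$, where $c_p>0$ depends only on $p$.

Normalize $\psi(0)=0$ and take $f=-z_k$, $C_k=z_k+\psi(\xi)$, and $C_j=z_j$ for $j\ne k$. With $L=L_k$ this problem lies in $\mathscr P$. Only block $k$ carries information about $\psi$, and (1.1) implies $\|\nabla\psi\|\le2\epsilon$. The extension follows.

## 7. Concluding remarks

Under a uniform rank condition, each block of an equality constrained problem can be evaluated at a rate set by its own smoothness, with no knowledge of the problem constants. This gives a quantitative form to the autonomy sought in [1]. The termination theorem becomes a bound for every block, and it holds without second derivatives.

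The results have limits. We count evaluations only, and the work on the models grows as the smallest radius shrinks. The guarantees are of first order. The radii never grow, and an implementation would probably need a rule for enlarging them.

Three questions remain. The lower bounds do not cover exponents $\beta_k<1$, although Corollary 4.6 does. The factor $\ell^2$ between the upper and lower cost bounds is unresolved. Finally, parts 2–4 of Theorem 6.4 are proved only for deterministic algorithms. The gains from sampling in unconstrained finite sums [13] suggest that randomization changes the dependence on $M$.
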